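# Spectral Ensemble Clustering via Sparse Weighted K-Means: Tight Bounds on Ensemble Size and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Wu, Liu, Tao and Fu proved that the normalized cut of a co-association matrix is equivalent to weighted K-means on a binary matrix. That matrix contains every cluster of every basic partition, so it grows with the ensemble. We determine how much of it the equivalence needs. For $n$ instances, $k$ clusters per basic partition and relative error $\varepsilon$, the worst-case number of basic partitions is

$$\Theta\big(\min\{n^2,\ \sqrt{nk}/\varepsilon+\min\{k^2,k/\varepsilon^2\}\}\big),$$

and the worst-case number of columns is

$$\Theta\big(\min\{n^2,\ \sqrt{nk}/\varepsilon^2,\ k\sqrt n/\varepsilon\}\big).$$

One reweighted submatrix attains both upper bounds, for all consensus partitions and all cluster numbers at once. The lower bounds hold for $4\le k\le n$ and all $\varepsilon$ below an absolute constant. General spectral sparsification gives $O(n/\varepsilon^2)$ for both quantities. For fixed $k$, our bound is the square root of this.

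**Index Terms**—Consensus clustering, ensemble selection, co-association matrix, weighted K-means, spectral sparsification

## 1 Introduction

Consensus clustering combines several basic partitions of a data set into one [2]. A standard approach counts how often each pair of instances is clustered together and then partitions the resulting co-association graph [3]. Spectral Ensemble Clustering (SEC) uses the normalized cut for the second step. The main theorem of Liu et al. [1, Theorem 1] rewrites SEC as weighted K-means on the binary cluster membership matrix, so the graph never has to be built.

The price of this reformulation depends on the ensemble. With $r$ basic partitions of $k$ clusters each, the binary matrix has $rk$ columns and $r$ nonzeros per row. Yet the convergence theory of SEC calls for large $r$. General sparsification removes the dependence on $r$ but leaves $O(n/\varepsilon^2)$ basic partitions [5], for which the binary matrix may be as large as the graph itself.

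This paper strengthens the equivalence in three ways. First, it remains valid, up to a factor $1\pm\varepsilon$ on every normalized cut, on a submatrix with $O(\sqrt{nk}/\varepsilon^2)$ columns. Second, at high accuracy the dependence on $1/\varepsilon$ drops from quadratic to linear. Third, we prove matching lower bounds, so both the number of basic partitions and the dimension are determined up to absolute constants.

## 2 Related Work

We review three lines of work and identify the tools borrowed from them.

### 2.1 Ensemble Clustering

SEC has been followed by other scalable consensus methods, such as that of Huang et al. [6]. Fern and Lin [7] select basic partitions by quality and diversity, and Ref. [8] weights individual clusters. These methods carry no guarantee of preserving all normalized cuts. Zhang et al. [9] give statistical error bounds for randomly generated ensembles. Our guarantee is multiplicative and holds for every ensemble.

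### 2.2 Spectral Sparsification

Extending Batson, Spielman and Srivastava [10], de Carli Silva, Harvey and Sato [5] approximate any sum of positive semidefinite $n\times n$ matrices by $O(n/\varepsilon^2)$ reweighted terms. Applied jointly to Laplacians and degree matrices, this gives the best earlier worst-case bound we know for our problem, apart from Carathéodory's $O(n^2)$. Basu et al. [11] obtain $O(\varepsilon^{-2}N^*\log n\log r)$ terms, where $N^*$ is a connectivity threshold of the family. That bound is also quadratic in $1/\varepsilon$.

We follow Reis and Rothvoss [12] in sparsifying by repeated partial coloring. The coloring walk adapts those of [13], [14], [15], with a barrier in the style of [10]. Removing directions of large Frobenius norm is an idea of Bansal, Jiang and Meka [16], and replacing dimension by trace in a barrier argument goes back to [17]. The new ingredients are the variance estimates for co-association matrices (Lemmas 1 and 2) and the hard ensembles. Our lower bound term $k/\varepsilon^2$ is the counterpart of the known bound for cut sparsifiers [18].

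### 2.3 Weighted K-Means

Dhillon, Guan and Kulis [4] connected normalized cuts with weighted kernel K-means, and Ref. [1] made the feature map explicit for ensembles. Cohen et al. [19] preserve the K-means cost with $O(K/\varepsilon^2)$ columns. For SEC, that cost differs from the normalized cut by a constant, which can be far larger than the cut. Their result therefore gives no relative guarantee for the normalized cut.

## 3 Sparse Spectral Ensemble Clustering

Let $\Pi=\{\pi_1,\dots,\pi_r\}$ be basic partitions of a set $X$ of $n\ge2$ instances, and let $k$ be their average number of clusters. The binary matrix $\mathbf B$ has a column $\mathbf 1_C$ for each cluster $C$ of each basic partition.

Given column weights $\nu_C\ge0$, put $S_\nu=\sum_C\nu_C\mathbf 1_C\mathbf 1_C^\top$. Its row sums $w_\nu(x)$ are required to be positive. Let $D_\nu=\operatorname{diag}(w_\nu)$ and $L_\nu=D_\nu-S_\nu$. For a partition $\pi$ with $K$ clusters,

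$$\operatorname{Ncut}_\nu(\pi)=\sum_{A\in\pi}\frac{\mathbf 1_A^\top L_\nu\mathbf 1_A}{\mathbf 1_A^\top D_\nu\mathbf 1_A}.$$

We omit the subscript when $\nu\equiv1$. The trace objective of SEC in [1], evaluated at $\pi$, equals $1-\operatorname{Ncut}(\pi)/K$.

### 3.1 From SEC to Sparse Weighted K-Means

Let $b_\nu(x)=(\sqrt{\nu_C}\,\mathbf 1_C(x))_{\nu_C>0}$ be the row of $x$ in the reweighted submatrix. The weighted K-means cost is

$$J_\nu(\pi)=\sum_{A\in\pi}\sum_{x\in A}w_\nu(x)\Big\|\frac{b_\nu(x)}{w_\nu(x)}-m_A\Big\|^2,\qquad m_A=\frac{\sum_{x\in A}b_\nu(x)}{\sum_{x\in A}w_\nu(x)}.$$

With $\tau_\nu=\operatorname{tr}(D_\nu^{-1}S_\nu)$, expanding the squares gives

$$J_\nu(\pi)=\tau_\nu-\sum_{A\in\pi}\frac{\mathbf 1_A^\top S_\nu\mathbf 1_A}{\mathbf 1_A^\top D_\nu\mathbf 1_A}=\tau_\nu-K+\operatorname{Ncut}_\nu(\pi).\tag{1}$$

**Definition 1 (Equivalence).** *A weighting $\nu$ is $\varepsilon$-equivalent to $\Pi$ if, for every $K$ and every partition $\pi$ with $K$ clusters,*

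$$(1-\varepsilon)\operatorname{Ncut}(\pi)\le J_\nu(\pi)-(\tau_\nu-K)\le(1+\varepsilon)\operatorname{Ncut}(\pi).$$

Theorem 1 of [1] says that the full matrix $\mathbf B$ is $0$-equivalent. To state our result, define

$$s_\varepsilon=\min\Big\{n^2,\ \frac{\sqrt{nk}}{\varepsilon}+\min\Big\{k^2,\frac k{\varepsilon^2}\Big\}\Big\},\qquad d_\varepsilon=\min\Big\{n^2,\ \frac{\sqrt{nk}}{\varepsilon^2},\ \frac{k\sqrt n}{\varepsilon}\Big\},$$

with $s_0=d_0=n^2$. All implied constants are absolute. The proofs are in the appendices.

**Theorem 1.** *For every $\Pi$ and $\varepsilon\in[0,1]$, there are $\varepsilon$-equivalent weightings of both of the following kinds:*

*(a) one that is constant on each basic partition and uses $O(s_\varepsilon)$ basic partitions;*

*(b) one that uses $O(d_\varepsilon)$ columns, drawn from $O(s_\varepsilon)$ basic partitions.*

*Both satisfy*

$$(1-\tfrac\varepsilon3)L\preceq L_\nu\preceq(1+\tfrac\varepsilon3)L,\qquad(1-\tfrac\varepsilon3)D\preceq D_\nu\preceq(1+\tfrac\varepsilon3)D.\tag{2}$$

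*They can be computed deterministically with polynomially many real arithmetic operations and eigendecompositions.*

**Remark 1.** For $\varepsilon<1$ and every $K$, a minimizer of $J_\nu$ solves the original normalized cut problem within a factor $(1+\varepsilon)/(1-\varepsilon)$. One K-means iteration costs $O(nK\min\{r,s_\varepsilon\})$, against $O(nKr)$ in [1]. The selection is done once for all $K$, although we do not claim that it runs in linear time.

**Remark 2.** By (2) and the Courant–Fischer theorem, every eigenvalue of the normalized Laplacian is preserved within a factor $1\pm\varepsilon$. The theorem thus covers the continuous relaxation of SEC as well.

**Algorithm 1. Sparse SEC**

**Input:** basic partitions $\Pi$, accuracy $\varepsilon$, cluster number $K$.
**Output:** a consensus partition.

1. Treat the basic partitions as items and reduce their number to at most $n^2$ by Carathéodory's theorem.
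2. Repeatedly delete at least a quarter of the items and reweight the rest (Lemma 3), until $O(s_\varepsilon)$ remain.
3. Treat the surviving clusters as items and repeat Steps 1 and 2, until $O(d_\varepsilon)$ remain.
4. Run weighted K-means on the points $b_\nu(x)/w_\nu(x)$ with weights $w_\nu(x)$.

### 3.2 Consensus Objective Function

Let $\mu_i$ be the weight of $\pi_i$ in Theorem 1(a). By (1), minimizing $J_\nu$ is the same as maximizing

$$\sum_{i:\mu_i>0}\mu_i\sum_{A\in\pi}\frac{\sum_{C\in\pi_i}|A\cap C|^2}{\sum_{x\in A}w_\nu(x)}.$$

Up to a factor $n$, this is the utility of [1, Theorem 2] for the weighted subensemble. It involves only $O(s_\varepsilon)$ contingency tables.

## 4 Theoretical Properties

We now show that the bounds are optimal and apply them to infinite ensembles.

### 4.1 Optimality

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $4\le k\le n$ be integers and let $0\le\varepsilon\le\varepsilon_0$. Among ensembles with at most $n$ instances and at most $k$ clusters per basic partition, there is*

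*(a) one for which every $\varepsilon$-equivalent weighting uses columns from at least $c\,s_\varepsilon$ basic partitions;*

*(b) one for which every $\varepsilon$-equivalent weighting uses at least $c\,d_\varepsilon$ columns.*

**Remark 3.** The lower bounds allow arbitrary nonnegative column weights and use only consensus partitions with two or three clusters. They concern the K-means instances of Definition 1 and make no claim about other embeddings.

### 4.2 Convergence

If basic partitions are drawn independently from a distribution, their average co-association matrix converges to its expectation. The normalized cuts of this limit have a small representation.

**Corollary 1.** *Consider any distribution over partitions of $X$ with expected cluster number $k$. Let $s\ge C(k^2+\sqrt{nk})$ for a sufficiently large absolute constant $C$. Then at most $s$ weighted partitions from its support reproduce every normalized cut of the expected co-association matrix with relative error $O(\sqrt{nk}/s)$.*

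**Remark 4.** In this range, selection gives an error of order $1/s$, compared with the usual Monte Carlo rate $1/\sqrt s$.

## 5 Conclusion

The equivalence between SEC and weighted K-means needs only a submatrix whose size is independent of the number of basic partitions. We determined the worst-case number of its columns and of the basic partitions it uses, jointly in $n$, $k$ and $\varepsilon$. The results are theoretical. Whether the selection can be done in time nearly linear in the size of $\mathbf B$ remains open.

## Appendix A: Proof of Theorem 1 and Corollary 1

We write $\lesssim$ for inequality up to an absolute constant. For symmetric matrices it refers to the semidefinite order.

### A.1 Setting

An *item* is a basic partition in the first phase and a single cluster in the second. Suppose there are $m$ items with weights $\mu_i>0$. Item $i$ consists of $K_i$ disjoint clusters. Let $S_i$ be the sum of $\mathbf 1_C\mathbf 1_C^\top$ over these clusters, and let $D_i$ be its diagonal matrix of row sums.

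In Sections A.1–A.3, the symbols $S=\sum_i\mu_iS_i$, $D$, $L$ and $w_x=D_{xx}$ refer to the current weights. We assume

$$\sum_i\mu_i\operatorname{tr}S_i=n,\qquad\sum_i\mu_iK_i=k,\qquad\sum_x\frac1{w_x}\le2k,\tag{3}$$

and $\max\{200,\sqrt{nk}\}\le m\le n^2$.

Give each cluster $C$ the weight $\mu_C$ of its item. By Cauchy–Schwarz, $S_{xx}^2\le w_x\sum_{C\ni x}\mu_C/|C|$. The second equality in (3) then gives

$$\sum_xS_{xx}^2/w_x\le k.\tag{4}$$

The matrix $P=D^{-1/2}SD^{-1/2}$ has eigenvalues in $[0,1]$. By (3), (4) and Cauchy–Schwarz, $\operatorname{tr}P\le2k$.

For $y\in\mathbb R^m$, define

$$S(y)=\sum_iy_i\mu_iS_i,\qquad P(y)=D^{-1/2}S(y)D^{-1/2},\qquad\Delta(y)=D^{-1}\sum_iy_i\mu_iD_i.$$

Write $P_i=P(e_i)$ and $\Delta_i=\Delta(e_i)$, so that $\sum_iP_i=P$ and $\sum_i\Delta_i=I$.

We will restrict $y$ to successively smaller subspaces. A restriction is *cheap* if it has codimension at most $m/100$. For example, if nonnegative numbers $a_i$ sum to at most $a$, it is cheap to impose $y_i=0$ whenever $a_i>100a/m$. We describe this as *retaining* the items with $a_i\lesssim a/m$.

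Throughout, $g$ is a standard Gaussian vector on the current subspace. The expectation of a nonnegative quadratic form in $g$ cannot increase when the subspace shrinks. Hence every estimate below survives later restrictions. Such an expectation is also at most the sum of the values of the form at the retained coordinate vectors.

### A.2 Variance Estimates

Put $\kappa=k+m/n$. Let $\eta=nk/m^2$ in the first phase, and $\eta=\min\{\sqrt{nk}/m,\ nk^2/m^2\}$ in the second. In both phases $\eta\ge nk/m^2$.

**Lemma 1.** *At most five cheap restrictions give a subspace $H_0$ on which $\sum_iy_i\mu_i\operatorname{tr}S_i=\sum_iy_i\mu_iK_i=0$ and*

$$\mathbb E\Big(\sum_{x'}S(g)_{xx'}z_{x'}\Big)^2\lesssim\eta\,w_x\sum_{x'}S_{xx'}z_{x'}^2\quad\text{for all }x\in X,\ z\in\mathbb R^X,\tag{5}$$

$$\mathbb E\|\Delta(g)\|_F^2\lesssim\eta m,\qquad\mathbb E\|P(g)\|_F^2\lesssim\eta\kappa.\tag{6}$$

*Proof.* Impose the two equations, and retain the items with

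$$\mu_i\operatorname{tr}S_i\lesssim n/m,\qquad\mu_iK_i\lesssim k/m,\qquad\operatorname{tr}P_i\lesssim k/m.$$

Sums over $i$ in this proof run over retained items. Since $(D_i)_{xx}\le\operatorname{tr}S_i$,

$$\mathbb E\|\Delta(g)\|_F^2\le\sum_{x,i}\frac{(\mu_i(D_i)_{xx})^2}{w_x^2}\lesssim\frac nm\sum_x\frac1{w_x}\lesssim\eta m.$$

*Case 1: $\eta=\chi nk/m^2$, where $\chi=1$ in the first phase and $\chi=k$ in the second.* Retained items have $\mu_i\lesssim\chi/m$. For each $x$, define

$$T_x(i,x')=\mu_i(S_i)_{xx'}/\sqrt{S_{xx'}},$$

with rows indexed by retained items and columns by the $x'$ with $S_{xx'}>0$. Each column has squared norm at most $\max_i\mu_i$, so $\|T_x\|_F^2\lesssim\chi n/m$.

Require $y$ to be orthogonal to every left singular vector of $T_x$ whose squared singular value exceeds $C\eta w_x$. For a given $x$, this imposes $O(m/(Ckw_x))$ conditions. By (3), the conditions for all $x$ together form one cheap restriction when $C$ is a large constant.

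The sum on the left of (5) equals $g^\top T_x\tilde z$, where $\tilde z_{x'}=\sqrt{S_{xx'}}\,z_{x'}$. This proves (5). Next, using $2/(w_xw_{x'})\le w_x^{-2}+w_{x'}^{-2}$,

$$\mathbb E\|P(g)\|_F^2\lesssim\frac\chi m\sum_{x,x'}\frac{S_{xx'}}{w_xw_{x'}}\le\frac\chi m\sum_x\frac1{w_x}\lesssim\frac{\chi k}m=\eta\,\frac mn.$$

*Case 2: the items are clusters $C_i$ and $\eta=\sqrt{nk}/m$.* Let $a_i=\max_{x\in C_i}\mu_i|C_i|/w_x$, and charge $a_i$ to an instance attaining the maximum.

At most $2\sqrt{nk}$ instances have $w_x<\sqrt{n/k}$, and each receives a total charge of at most $1$. The remaining charges sum to at most $\sum_i\mu_i|C_i|/\sqrt{n/k}\le\sqrt{nk}$. We may therefore retain the items with $a_i\lesssim\eta$.

By Cauchy–Schwarz, the left side of (5) is at most

$$\sum_{i:\,x\in C_i}\mu_i^2|C_i|\sum_{x'\in C_i}z_{x'}^2\lesssim\eta\,w_x\sum_{x'}S_{xx'}z_{x'}^2.$$

Finally, $\mathbb E\|P(g)\|_F^2\le\sum_i(\operatorname{tr}P_i)^2\lesssim k^2/m\le\eta k$. □

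Let $\Gamma=(I-P)^{1/2}$, with pseudoinverse $\Gamma^+$, and set

$$A(y)=\Gamma^+\big(\Delta(y)-P(y)\big)\Gamma^+,\qquad N(y)=A(y)-\Delta(y).$$

Thus $A(y)$ measures the relative change of the Laplacian. Since $0\preceq\Delta_i-P_i\preceq\Gamma^2$, the matrices $A_i=A(e_i)$ satisfy

$$A_i\succeq0,\qquad\sum_iA_i\preceq I,\qquad\Gamma A(y)\Gamma=\Delta(y)-P(y).\tag{7}$$

Let $\zeta=\eta$ if $m\ge1000k^2$, and $\zeta=\eta+k/m$ otherwise.

**Lemma 2.** *There is $\sigma\lesssim\sqrt\zeta$ with the following property. For every $W\succeq0$, there is a subspace $H_W\subseteq H_0$, of codimension at most $m/4$ in $\mathbb R^m$, on which*

$$\mathbb E\,N(g)(I+W)N(g)\preceq\sigma^2\Big(1+\frac{\operatorname{tr}W}\kappa\Big)I,$$

$$\mathbb E\|N(g)\|_F^2\le\sigma^2\kappa,\qquad\mathbb E\|\Delta(g)\|_F^2\le\sigma^2m.$$

*Proof.* The last bound follows from (6). Let $\Theta$ project onto the eigenvectors of $P$ with eigenvalue above $1/2$. Then $\operatorname{rank}\Theta\le4k$, and $\Theta^\perp=I-\Theta\preceq2\Gamma^2$.

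*Step 1: the variance through $\Theta^\perp$.* Fix a unit vector $\xi$ and put $f=D^{-1/2}\Gamma^+\xi$, so that $f^\top Lf\le1$. Coordinate $x$ of $\Gamma A(g)\xi$ equals

$$w_x^{-1/2}\sum_{x'}S(g)_{xx'}(f_x-f_{x'}).$$

Summing (5) over $x$ gives $\mathbb E\|\Gamma A(g)\xi\|^2\lesssim\eta f^\top Lf\le\eta$. Taking $z=\mathbf 1$ in (5) gives $\mathbb E\Delta(g)^2\lesssim\eta I$. Hence

$$\mathbb E\,A(g)\Theta^\perp A(g)\lesssim\eta I,\qquad\mathbb E\,N(g)\Theta^\perp N(g)\lesssim\eta I.\tag{8}$$

*Step 2: the Frobenius norm.* If $m\ge1000k^2$, impose $\Theta A(y)\Theta=0$. These are at most $10k^2$ conditions, so the restriction is cheap. Otherwise, retain the items with $\operatorname{tr}(\Theta A_i)\lesssim k/m$, which gives $\mathbb E\|\Theta A(g)\Theta\|_F^2\lesssim k^2/m$. In both cases this expectation is $O(\zeta k)$.

Work in an eigenbasis of $P$, with eigenvalues $p_a$. The $(a,b)$ entry of $A-\Gamma A\Gamma$ is $A_{ab}$ times

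$$1-\sqrt{(1-p_a)(1-p_b)}\in[0,\max\{p_a,p_b\}].$$

Outside the $\Theta\times\Theta$ block, the smaller of $p_a,p_b$ is at most $1/2$. Therefore

$$\|A-\Gamma A\Gamma\|_F^2\le\|\Theta A\Theta\|_F^2+2\operatorname{tr}(P^2A\Theta^\perp A).$$

At $A=A(g)$, the expectation is $O(\zeta k)$ by (8). By (7), $N(g)=A(g)-\Gamma A(g)\Gamma-P(g)$. Together with (6), this yields $\mathbb E\|N(g)\|_F^2\lesssim\zeta\kappa$.

*Step 3: the remaining variance.* Put $W'=W+\Theta$. Then $I+W=\Theta^\perp+W'$ and $\operatorname{tr}W'\le\operatorname{tr}W+4\kappa$. By (8), it suffices to arrange that

$$\mathbb E\,N(g)W'N(g)\lesssim(\zeta/\kappa)(\operatorname{tr}W')\,I.\tag{9}$$

Suppose first that $m\ge1000k^2$. Then $\kappa^2\lesssim m$, because $m\le n^2$. The form $y\mapsto\|N(y)\|_F^2$ has trace $O(\zeta\kappa)$ on the current subspace. Removing its top eigenvectors is a cheap restriction after which

$$\|N(y)\|_F^2\lesssim(\zeta\kappa/m)\|y\|^2\lesssim(\zeta/\kappa)\|y\|^2.$$

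For unit vectors $\xi,\xi'$, the functional $y\mapsto\xi^\top N(y)\xi'$ then has squared norm $O(\zeta/\kappa)$, and this is its variance at $g$. Expanding $W'$ in eigenvectors gives (9).

Suppose instead that $m<1000k^2$. Then $\kappa\lesssim k$, so $1/m\lesssim\zeta/\kappa$. Retain the items with $\operatorname{tr}(W'(A_i+\Delta_i))\lesssim\operatorname{tr}W'/m$. For $M\succeq0$ we have $MW'M\preceq\operatorname{tr}(W'M)M$, so

$$N(e_i)W'N(e_i)\preceq2\operatorname{tr}(W'A_i)A_i+2\operatorname{tr}(W'\Delta_i)\Delta_i.$$

Summing over retained items gives (9). At most seven cheap restrictions were used in total. □

### A.3 Partial Coloring

**Lemma 3.** *One can find $z\in H_0\cap[-1,1]^m$ with at least $m/2$ coordinates in $\{-1,1\}$ and $\|A(z)\|+\|\Delta(z)\|\lesssim\sqrt\zeta$.*

*Proof.* Divide $N$ and $\Delta$ by $\sigma$, so that Lemma 2 holds with $\sigma=1$. It suffices to bound $\|N(z)\|$ and $\|\Delta(z)\|$ by absolute constants.

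For $u>\|N(z)\|$, let $t_j$ be the eigenvalues of $N(z)/u$, and define

$$\Psi=\sum_j\frac{t_j^2}{1-t_j^2},\qquad q=\sum_j\frac{t_j^2}{(1-t_j^2)^2},$$

$$F(z,u)=\frac{4000\|z\|^2-\|\Delta(z)\|_F^2}m-u-\frac\Psi\kappa.$$

Start at $(z,u)=(0,1)$, where $F=-1$. We will never decrease $F$ or $u$, and we will keep $|z_i|\le1$ and $|\Delta(z)_{xx}|\le200$. It follows that

$$u+\|\Delta(z)\|_F^2/m\le4001.$$

In particular, $\|N(z)\|\le4001$, and fewer than $m/8$ of the constraints on $\Delta$ are tight. While fewer than $m/2$ coordinates of $z$ equal $\pm1$, perform the following two moves.

*Moving the barrier.* We have $\partial F/\partial u=-1+2q/(u\kappa)$, and $q/u$ decreases to zero as $u$ grows. If $q>u\kappa$, raise $u$, by bisection, until $u\kappa/2\le q\le u\kappa$. This does not decrease $F$. We may thus assume $q\le u\kappa$.

*Moving the coloring.* Let $R_\pm=(I\mp N(z)/u)^{-1}$, so that $\Psi=\frac12\operatorname{tr}(R_++R_-)-n$. In the eigenbasis of $N(z)$, let $W$ be diagonal, with entry $1/(1-|t_j|)$ if $|t_j|>1/2$ and $0$ otherwise. Then

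$$R_\pm\preceq2I+W,\qquad R_\pm^2\preceq4I+W^2,\qquad2W\preceq W^2,\qquad\operatorname{tr}W^2\le9q\le9u\kappa.$$

Put $Y=N(y)/u$, and suppose $\|R_\pm\|\|Y\|\le1/2$. Then $\|N(z+y)\|<u$. Apply the inequality $(1-t)^{-1}\le1+t+2t^2$, valid for $|t|\le1/2$, to $\pm R_\pm^{1/2}YR_\pm^{1/2}$. It bounds the increase of $\Psi$ by a term linear in $y$ plus

$$\sum_\pm\operatorname{tr}(R_\pm^2YR_\pm Y)\le16\|Y\|_F^2+8\operatorname{tr}\big(W^2Y(I+W)Y\big).$$

Consequently, for some linear functional $\phi$,

$$F(z+y,u)\ge F(z,u)+\phi(y)+4000\|y\|^2/m-Q(y),\tag{10}$$

where

$$Q(y)=\frac{\|\Delta(y)\|_F^2}m+\frac{16\|N(y)\|_F^2+8\operatorname{tr}\big(W^2N(y)(I+W)N(y)\big)}{\kappa u^2}.$$

By Lemma 2, the trace of the nonnegative form $Q$ on $H_W$ is at most

$$1+\frac{16+72u(1+4.5u)}{u^2}\le413.$$

The vectors of $H_W$ that preserve all tight constraints form a subspace of dimension at least $m-m/4-m/2-m/8=m/8$. It therefore contains a unit vector $y$ with $Q(y)\le3304/m$. Choose its sign so that $\phi(y)\ge0$.

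We have $\|R_\pm\|\le200\sqrt\kappa$ and $\|N(y)\|\le\sqrt\kappa$. Thus (10) applies to $\theta y$ for $0\le\theta\le\theta_0=1/(400\kappa)$. Move by $\theta_0y$, stopping earlier if a new constraint becomes tight.

No step decreases $F$, and a full step increases it by at least $\theta_0^2/m$. Since $F\le4000$, there are $O(m\kappa^2)$ full steps. Tight constraints stay tight, so there are at most $2m$ shortened steps. The process therefore ends after polynomially many steps. □

### A.4 Completing the Proof

Changing the sign of $z$ if necessary, at least $m/4$ of its coordinates equal $-1$. Replace $\mu_i$ by $(1+z_i)\mu_i$. This deletes at least a quarter of the items and preserves the two equalities in (3). By (7) and Lemma 3, it changes $L$ and $D$ by factors $1\pm O(\sqrt\zeta)$ in the semidefinite order.

Start with $\mu_i=1/r$. Then $S_{xx}=1$, so (4) gives $\sum_x1/w_x\le k$. Begin each phase with Carathéodory's reduction, which preserves $S$ and $\sum_i\mu_iK_i$ exactly and leaves at most $n(n+1)/2+1\le n^2$ items. This settles the case $\varepsilon=0$.

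For $\varepsilon>0$, repeat the deletion step while $m$ exceeds

$$C\Big(\frac{\sqrt{nk}}\varepsilon+\min\Big\{k^2,\frac k{\varepsilon^2}\Big\}\Big)\ \text{ in the first phase},\qquad C\min\Big\{\frac{\sqrt{nk}}{\varepsilon^2},\frac{k\sqrt n}\varepsilon\Big\}\ \text{ in the second},$$

where $C\ge1000$ is a large constant. Within each phase, $m$ decreases geometrically.

In the first phase, a round has error $O(\sqrt{nk}/m)$, plus $O(\sqrt{k/m})$ if $m<1000k^2$. If $k\le\varepsilon^{-2}$, the second term never occurs. Otherwise $m>Ck/\varepsilon^2$ in every round. In either case the errors sum to $O(\varepsilon/\sqrt C)$.

In the second phase, $m<1000k^2$ implies $k/m\lesssim\eta$, because $k\le n$. So a round has error

$$O\big(\min\{(nk)^{1/4}/\sqrt m,\ k\sqrt n/m\}\big),$$

and these errors also sum to $O(\varepsilon/\sqrt C)$.

Choose $C$ so that the total is at most $\varepsilon/4$. By induction over the rounds, $L$ and $D$ stay within factors $1\pm\varepsilon/3$ of their initial values. In particular, the inequality in (3) holds throughout.

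Multiplying the weights by $r$ gives (2). Every ratio $\mathbf 1_A^\top L\mathbf 1_A/\mathbf 1_A^\top D\mathbf 1_A$ is then preserved within a factor $1\pm\varepsilon$, and (1) gives $\varepsilon$-equivalence. The first phase proves (a), and the two phases together prove (b).

The argument used only that the initial weights sum to one. It therefore applies to any distribution over partitions of $X$. Taking $\varepsilon$ to be a suitable constant multiple of $\sqrt{nk}/s$ proves Corollary 1. □

## Appendix B: Proof of Theorem 2

We need a standard Kashin-type fact (see [20]), whose proof we recall.

**Lemma 4.** *There is $c_0\in(0,1)$ such that, for every $t\ge1$, some $t\times\lceil c_0t\rceil$ sign matrix $T$ satisfies $\|Tz\|_1\ge c_0t\|z\|_2$ for all $z$. Its first column may be taken to be $\mathbf 1$.*

*Proof.* For $t\le1/c_0$, take the single column $\mathbf 1$. Otherwise choose independent random signs. For a fixed unit vector $z$, each entry of $Tz$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$. So $\|Tz\|_1\ge t/16$ except with probability $e^{-\Omega(t)}$.

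Also, $\|T\|\le C\sqrt t$ with probability at least $1/2$. For small $c_0$, a union bound over a $1/(32C)$-net of size $e^{O(c_0t)}$ gives a matrix with $\|Tz\|_1\ge t/32$ on the whole unit sphere. Changing the signs of rows makes the first column $\mathbf 1$. □

### B.1 Mirrored Ensembles

Let $V$ consist of $a$ blocks $V_j$ of size $v$, and let $U$ consist of $p$ blocks $U_b$ of size $h\le v$. The instances are $X'=(V\cup U)\times\{-1,1\}$, together with a set $G$ of $|X'|$ further points. The *mirror map* changes the sign of the second coordinate.

Let $\alpha_1=\mathbf 1,\dots,\alpha_e$ be the first $e\le\lceil c_0v\rceil$ columns from Lemma 4 with $t=v$. Let $\beta_1,\dots,\beta_{\lceil c_0h\rceil}$ be the columns with $t=h$. We require $h=v$ whenever $e>1$.

For each $(j,l,b,l')$, the cluster

$$\{(x,\alpha_l(x)):x\in V_j\}\cup\{(x,\beta_{l'}(x)):x\in U_b\}$$

and its mirror image form an *active pair*. There are $M=aep\lceil c_0h\rceil$ such pairs. Call an ensemble *mirrored* if:

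- $G$ is a cluster of every basic partition, and the mirror map permutes the other clusters of that partition;
- each active pair occurs in exactly one basic partition;
- each remaining cluster, called *passive*, lies inside $V\times\{\pm1\}$ or inside $U\times\{\pm1\}$.

A *test* is a function $f:V\cup U\to\{\pm1\}$, required to be constant on each $V_j$ when $e=1$. Extend it by $f(x,\pm1)=\pm f(x)$, and write $f(C)$ for its sum over $C$. Its energy is

$$\mathcal E_\nu(f)=\sum_{C\subseteq X'}\nu_C\big(|C|^2-f(C)^2\big).$$

This is four times the weight of the cut between $A_+=\{f=1\}$ and $A_-=\{f=-1\}$. Put $\lambda=e\sqrt{ah}$.

**Lemma 5.** *Suppose a mirrored ensemble has $\mathcal E(f)\le18Mvh$ for every test, and $\varepsilon\le c_0^2/(40\lambda)$. Then every $\varepsilon$-equivalent weighting uses a column from more than half of the active pairs.*

*Proof.* Let $\nu$ be $\varepsilon$-equivalent. The volume of a set is the sum of its degrees. Scale $\nu$ so that $X'$ has its original volume, which changes no normalized cut.

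*Step 1: energies are preserved.* We claim that every test satisfies

$$|\mathcal E_\nu(f)-\mathcal E(f)|\le2\varepsilon\,\mathcal E(f).\tag{11}$$

This is clear if $\mathcal E(f)=0$, so assume $\mathcal E(f)>0$. For either weighting, let $\gamma$ be the cut weight, and let $\omega_\pm$ and $\omega_G$ be the volumes of $A_\pm$ and $G$. Let $R_0$ be the normalized cut of $\{A_+,A_-,G\}$, and let $R_\pm$ be that of $\{A_\pm\cup G,A_\mp\}$. Then

$$R_0=\frac\gamma{\omega_+}+\frac\gamma{\omega_-},\qquad R_0-R_\pm=\frac{\gamma\,\omega_G}{\omega_\pm(\omega_\pm+\omega_G)}.$$

In the original ensemble, $\omega_+=\omega_-\le\omega_G/2$. So the two differences are equal, and each is at least $R_0/3$. Under $\nu$, each therefore changes by a factor $1\pm6\varepsilon$.

It follows that, under $\nu$, the ratio of the larger of $\omega_\pm$ to the smaller is at most $(1+6\varepsilon)/(1-6\varepsilon)$. Hence $\delta=|\omega_+-\omega_-|/(\omega_++\omega_-)\le6\varepsilon$. For either weighting, the energy equals $(\omega_++\omega_-)R_0(1-\delta^2)$. Since $36\varepsilon^2\le\varepsilon$, this proves (11).

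*Step 2: isolating the active pairs.* Let $y_{jlbl'}$ be the total weight of the two clusters of an active pair, minus $2$. Changing the sign of $f$ on $V$ does not affect the energy of any passive cluster. Subtracting the two instances of (11) gives $|\Phi(f)|\le18\varepsilon Mvh$, where

$$\Phi(f)=\sum_{j,l,b,l'}y_{jlbl'}\,\langle\alpha_l,f|_{V_j}\rangle\,\langle\beta_{l'},f|_{U_b}\rangle.$$

By linearity, this bound also holds when $f|_V$ lies in the convex hull of its allowed values.

*Step 3: finding a large value.* For any signs $\xi_{jl}$, that convex hull contains a function with

$$\langle\alpha_l,f|_{V_j}\rangle=c_0v\,\xi_{jl}/\sqrt e\quad\text{for all }j,l.$$

For $e=1$ this is immediate. For $e>1$, the image of $[-1,1]^v$ under these $e$ functionals has support function $\|\sum_lz_l\alpha_l\|_1\ge c_0v\|z\|_2$. It therefore contains the Euclidean ball of radius $c_0v$.

Let $z_{jl}\in\mathbb R^U$ equal $\sum_{l'}y_{jlbl'}\beta_{l'}$ on $U_b$. Lemma 4 and Cauchy–Schwarz give $\sum_{j,l}\|z_{jl}\|_1\ge c_0\sqrt h\,\|y\|_1$. Choose $f|_U$ optimally for each $\xi$, and average over uniformly random $\xi$. By Khintchine's inequality and Cauchy–Schwarz,

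$$18\varepsilon Mvh\ge\frac{c_0v}{\sqrt e}\,\mathbb E\Big\|\sum_{j,l}\xi_{jl}z_{jl}\Big\|_1\ge\frac{c_0v}{e\sqrt{3a}}\sum_{j,l}\|z_{jl}\|_1\ge\frac{c_0^2\,vh}{\sqrt3\,\lambda}\|y\|_1.$$

If at least half of the active pairs were unused, then $\|y\|_1\ge M$. This would give $\varepsilon\ge c_0^2/(18\sqrt3\,\lambda)$, a contradiction. □

### B.2 Choice of Parameters

The theorem is trivial for $n<8$. Otherwise, let $n_0$ be the largest power of four with $n_0\le n/8$. Let $\rho$ be the largest power of two with $4\rho^2\le k$ and $\rho^2\le n_0$. Then $n_0=\Theta(n)$ and $\rho^2=\Theta(k)$.

Each ensemble below has $|V|,|U|\le n_0$, hence at most $n$ instances. It also has at most $4\rho^2\le k$ clusters per basic partition.

Put $\varepsilon_0=c_0^2/40$. In each construction, let $\lambda$ be the largest power of two in the listed ranges with $\varepsilon\lambda\le\varepsilon_0$.

Every active cluster has energy at most $4vh$. For $e=1$ this follows from $|f(C)|\ge v-h$, and for $e>1$ from $h=v$. To apply Lemma 5, it thus suffices to bound the passive energy by $10Mvh$.

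**Ensemble I.** Take $v=n_0/a$ and $p=\lfloor\rho\sqrt{v/h}\rfloor$, with the following parameters.

| Range of $\lambda$ | $a$ | $h$ | $e$ |
|---|---|---|---|
| $1\le\lambda\le\sqrt{n_0}/\rho$ | $1$ | $\lambda^2$ | $1$ |
| $\sqrt{n_0}/\rho<\lambda\le\sqrt{n_0}$ | $\lambda\rho/\sqrt{n_0}$ | $n_0a/\rho^2$ | $1$ |
| $\sqrt{n_0}<\lambda\le c_0n_0^{3/2}/\rho$ | $\rho$ | $n_0/\rho$ | $\lambda/\sqrt{n_0}$ |

In every row, $a\le\rho$, $h\le v$ and $\rho^2\le vh\le n_0^2/\rho^2$. Hence $|U|\le\rho\sqrt{vh}\le n_0$.

Use one basic partition per active pair, and complete it as follows. Split each unused block of $V$ into $\rho$ equal parts $T$, and take the clusters $T\times\{1\}$ and $T\times\{-1\}$. Split the unused part of $U$ into at most $\rho^2$ sets $T$ of size at most $2\sqrt{vh}/\rho$, and take the clusters $T\times\{\pm1\}$. Including $G$, there are at most $2+2\rho(a-1)+\rho^2+1\le4\rho^2$ clusters.

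In one basic partition, the passive clusters over $U$ have energy at most $4|U|\cdot2\sqrt{vh}/\rho\le8vh$. Those over $V$ have energy zero if $e=1$, and at most $2\rho^2(v/\rho)^2=2vh$ otherwise.

Lemma 5 therefore forces more than $M/2$ basic partitions, where

$$M\gtrsim ae\rho\sqrt{vh}=\rho\sqrt{n_0}\,\lambda\gtrsim\min\{n^2,\sqrt{nk}/\varepsilon\}.$$

**Ensemble II.** For $1\le\lambda\le\rho$, take $v=h=e=1$, $a=\lambda^2$ and $p=\rho^2$. Use one basic partition per active pair, and make every passive cluster a singleton. There are $2(a+p)-1\le4\rho^2$ clusters, and the passive energy is zero. Lemma 5 forces more than $M/2$ basic partitions, where

$$M=\rho^2\lambda^2\gtrsim\min\{k^2,k/\varepsilon^2\}.$$

The larger of the bounds from Ensembles I and II is $\Omega(s_\varepsilon)$. This proves (a).

**Ensemble III.** Take $v=n_0/a$ and $p=\lfloor\rho\sqrt{n_0/h}\rfloor$, with the following parameters.

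| Range of $\lambda$ | $a$ | $h$ | $e$ |
|---|---|---|---|
| $1\le\lambda\le\rho$ | $\lambda^2$ | $1$ | $1$ |
| $\rho<\lambda\le\sqrt{n_0}$ | $\rho^2$ | $\lambda^2/\rho^2$ | $1$ |
| $\sqrt{n_0}<\lambda\le c_0n_0^{3/2}/\rho^2$ | $\rho^2$ | $n_0/\rho^2$ | $\lambda/\sqrt{n_0}$ |

Here $h\le n_0/\rho^2\le v$, so $p\ge\rho^2\ge a$ and $|U|\le\rho\sqrt{n_0h}\le n_0$.

For each $l$, $l'$ and each shift $t$ modulo $p$, form a basic partition containing the $a$ active pairs $(j,l,j+t,l')$, $1\le j\le a$. These pairs are disjoint and cover $V\times\{\pm1\}$. Split the unused part of $U$ into at most $\rho^2$ sets $T$ of size at most $2\sqrt{n_0h}/\rho$, and take the clusters $T\times\{\pm1\}$. Including $G$, there are at most $2a+\rho^2+1\le4\rho^2$ clusters.

There are $M/a$ basic partitions, each with passive energy at most $8n_0h=8avh$. Lemma 5 forces more than $M/2$ columns, where

$$M\gtrsim ae\rho\sqrt{n_0h}=\rho\sqrt{n_0}\,\lambda\min\{\lambda,\rho\}\gtrsim\min\Big\{n^2,\frac{\sqrt{nk}}{\varepsilon^2},\frac{k\sqrt n}\varepsilon\Big\}.$$

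This proves (b). □
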